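# How much calibration does a quantum measurement need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum linear regression models estimate expectation values with a device that is known only through training shots. Here we determine, up to constant factors, the smallest worst-case error allowed by $n$ training shots and $m$ test shots, for well-conditioned measurements with $K$ effects of equal trace in dimension $d$. One formula covers fixed probes, adaptive probes and arbitrary quantum training circuits. The required training budget grows as $\sqrt K$, so a readout can be trained when most outcomes have never been observed, and the formula gives the price then paid in test shots. Adaptivity and quantum memory each remove a different factor $d$ from the error. If the probes may depend on the test outcomes, then above an explicit budget $n\asymp m$ shots reach the error order of the ideal readout. We also drop the conditioning assumption. An online method with no matrix inversion is then optimal for fixed and adaptive probes, and optimal up to $\log^2 n$ for quantum circuits. The lower bounds allow any classical postprocessing. They are proved for qubit registers with $K\ge3d^2$ and class parameters above universal constants.

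## I. Introduction

Quantum extreme learning machines and other quantum linear regression (QLR) models pass a state through a fixed device and combine the outcome frequencies linearly [1, 2]. If the effective measurement of the device were known, the weights would follow from its dual frame, as in classical shadows [3]. QLR obtains them from training shots on known states instead. Data-pattern tomography has the same motivation [4, 5].

Least-squares training has an error floor set by the number of shots per state [2]. Romancino *et al.* [6] removed this floor with Online Training (OT), which estimates every effect and then computes the dual of the estimate. To leading order, its error is $V_{\rm OT}/n$, where $n$ is the total number of training shots and $V_{\rm OT}$ is $d^2$ times the variance of the ideal readout. They asked whether this is the best asymptotic error of an unbiased readout.

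Behind that question lies a broader one: how many shots does it cost not to know one's measurement? Reconstructing $K$ effects to operational distance $\epsilon$ with non-adaptive probes takes $\Theta((d^3+d^2K)/\epsilon^2)$ shots [7], and $K$ is exponential in the number of measured reservoir qubits. Robust shadows avoid this cost by using trusted random gates in front of a noisy standard measurement [8]. For a black-box device, we are not aware of earlier matching bounds for the estimation task itself.

We give such bounds as a joint function of $d$, $K$ and the two shot budgets, for effects of equal trace. They show that the measurement need not be learned. We also prove that single-shot OT needs order $Kd^2$ shots on a 2-design with $K\gg d^2$ outcomes, whereas order $d^3\sqrt K$ shots of the same kind suffice.

Several tools come from earlier work. Our online update is a stochastic primal–dual iteration, of the kind used in temporal-difference learning and instrumental-variable regression [9, 10]. Square-root sample sizes are familiar from uniformity testing and distributed overlap estimation [11, 12]. Our hard devices use the random signs of Ref. [11] and a truncated Gaussian prior like that of Ref. [13]. Quantum circuits are handled by the classical-simulation method of quantum metrology [14]. Probes chosen from the test data appear in Ref. [15], and the estimator we use with them has the doubly robust form of Ref. [16].

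Section II defines the problem. Section III gives the error law for well-conditioned devices and compares it with OT. Section IV removes the conditioning assumption, and Section V concludes. The proofs are in the Supplemental Material.

## II. Estimation with an unknown measurement

### A. Devices, targets and error

*General setup —* The device is an unknown POVM $\{\mu_a\}_{a=1}^K$ on $\mathbb C^d$, with $d\ge2$. Its outcome probabilities are $p_a(\rho)=\langle\mu_a,\rho\rangle$, where $\langle A,B\rangle=\operatorname{Tr}AB$. We assume that it is *balanced*, $\operatorname{Tr}\mu_a=d/K$. The upper bounds only use that the traces are at most a constant times $d/K$.

The target is a known observable $\mathcal O$, which we take traceless without loss of generality. For weights $w\in\mathbb R^K$ and Hermitian $X$, put

$$
\mathcal O_w=\sum_aw_a\mu_a,\qquad |w|^2=\frac1K\sum_aw_a^2,\qquad
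\|X\|^2=\mathbb E_\rho\langle X,\rho\rangle^2=\frac{\operatorname{Tr}X^2+(\operatorname{Tr}X)^2}{d(d+1)},
$$

where $\rho$ is a Haar-random pure state. Thus $|w|^2$ is the second moment of a single-shot prediction.

*Error of a protocol —* A protocol calls the device $n\ge2$ times on probes of its choice. It also receives the outcomes of $m$ copies of an unknown state $\sigma$, which enter the device directly. For $m=\infty$ it receives $p(\sigma)$. It returns a prediction $\hat y$, which need not be linear in the frequencies.

Call an ensemble of test states *dominated* if $\mathbb E_\sigma\langle X,\sigma\rangle^2\le\|X\|^2$ for all Hermitian $X$. Taking $X$ close to $I$ shows that its mean is $I/d$. We define

$$
\mathrm{MSE}=\sup_{\text{dominated ensembles}}\mathbb E\big(\hat y-\langle\mathcal O,\sigma\rangle\big)^2. \tag{1}
$$

For a linear readout trained beforehand and $m=\infty$, Haar states attain the supremum, and (1) is the error studied in Ref. [6]. If $\operatorname{Tr}\mathcal O^2\le1$, predicting zero has error at most $d^{-2}$.

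*Well-conditioned devices —* The class $\mathsf W(V,\chi)$ consists of the targets with $\operatorname{Tr}\mathcal O^2\le1$ and the balanced POVMs with

$$
\frac1V\operatorname{Tr}X^2\le K\sum_a\langle\mu_a,X\rangle^2\le\frac\chi V\operatorname{Tr}X^2\qquad\text{for all traceless }X. \tag{2}
$$

The ideal readout then has $|w|^2\le V$ and error at most $V/m$. A balanced 2-design has $V=(d+1)/d$ and $\chi=1$.

### B. Four ways of training

We consider the following strategies. In the first three, training ends with a classical record before any test outcome is seen.

| Strategy | Probes | $h$ | $\gamma$ |
|---|---|---|---|
| Fixed | states listed in advance, possibly random, repeated or dependent on $\mathcal O$ | $d^2$ | $1$ |
| Adaptive | states that depend on earlier training outcomes | $d^2$ | $1/d$ |
| Coherent | any quantum circuit with $n$ calls, including ancillas and quantum memory | $d$ | $1/d$ |
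| Matched | states that depend on earlier training outcomes and on the test outcomes | $1$ | $1/d$ |

The last two columns enter the results through

$$
\tau=\frac hn+\frac1m,\qquad \nu=\frac{\gamma K}n. \tag{3}
$$

## III. The cost of calibration

### A. The error law in a nutshell

**Theorem 1.** *For each strategy, let*

$$
\mathcal L=\min\Big\{\frac1{d^2},\ V\Big(\frac hn+\frac1m\Big)\Big(1+\frac{\gamma Vd^2K}n\Big)\Big\}. \tag{4}
$$

*(a) Let $V,\chi\ge1$. For the fixed, adaptive and coherent strategies, there is a protocol with a linear readout and $\mathrm{MSE}\le C_\chi\mathcal L$ on all of $\mathsf W(V,\chi)$. The fixed protocol uses one shot on each of $n$ Haar states. A matched protocol attains $C_\chi\mathcal L$ provided that*

$$
n\ge C_\chi V\big(d^4+d^3\sqrt K\big)\log n. \tag{5}
$$

*(b) There are universal constants $c,V_0,\chi_0>0$ with the following property. If $d$ is a power of two, $K\ge3d^2$, $V\ge V_0$ and $\chi\ge\chi_0$, then every protocol of any of the four strategies has $\mathrm{MSE}\ge c\mathcal L$ on some member of $\mathsf W(V,\chi)$.*

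*Training cost —* Take $V$ and $\chi$ constant under the hypotheses of (b), and let $m=\infty$. For small $\epsilon$, the number of shots necessary and sufficient for error $\epsilon^2/d^2$ is

$$
n_{\rm fixed}\asymp\frac{d^4}{\epsilon^2}+\frac{d^3\sqrt K}\epsilon,\qquad
n_{\rm adaptive}\asymp\frac{d^4}{\epsilon^2}+\frac{d^{5/2}\sqrt K}\epsilon,\qquad
n_{\rm coherent}\asymp\frac{d^3}{\epsilon^2}+\frac{d^2\sqrt K}\epsilon. \tag{6}
$$

For large $K$, all three are much smaller than $K$. The reason is that the map $w\mapsto\mathcal O_w$ has rank at most $d^2$. Most of the noise in poorly estimated weights lies in its kernel and does not change the measured observable.

*Training shots against test shots —* Noise in the kernel does raise the variance of the readout. By (4), error $\epsilon^2/d^2$ requires

$$
m\gtrsim\frac{d^2}{\epsilon^2}\Big(1+\frac{\gamma d^2K}n\Big),
$$

and this condition together with (6) is sufficient. Nonlinear postprocessing cannot improve the trade-off in the worst case.

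*Matched probes —* Under (5), once $n\gtrsim\max\{m,VKd\}$, the error is $O(V/m)$, as for the ideal readout. The protocol prepares an approximation $\hat\sigma$ of the test state and uses the readout only to measure the difference between $\sigma$ and $\hat\sigma$. The bias is then a product of two small errors. The probe shots on $\hat\sigma$ must be repeated for each new test state.

### B. Comparison with Online Training

*The law $V_{\rm OT}/n$ —* Since $V_{\rm OT}\asymp d^2V$ for targets with $\operatorname{Tr}\mathcal O^2=1$, Theorem 1 answers the question of Ref. [6] in the worst-case sense and up to constants, for biased and unbiased predictors alike. The order $d^2V/n$ is optimal for fixed probes when $n\gtrsim VKd^2$, and for adaptive probes when $n\gtrsim VKd$. Well below these budgets it cannot be reached, unless predicting zero already reaches it. For large $n$, coherent training improves on it by a factor $d$, and matched training by a factor $d^2$.

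*Many outcomes —* Outside the perturbative regime, OT is polynomially worse than the optimum.

**Proposition 1.** *There are universal $C,c>0$ such that the following holds. Let the POVM be a balanced 2-design with $K\ge Cd^2$. Run OT, without priors, with one shot on each of $n$ Haar states, where $Cd^2\le n\le cKd^2$. Then, for every traceless target, $\mathrm{MSE}\ge\|\mathcal O\|^2/8$ even for $m=\infty$.*

In this range OT is within a constant of predicting zero. By Theorem 1(a), a small relative error is attainable from the same kind of data with a budget smaller than $Kd^2$ by a factor of order $\sqrt K/d$.

## IV. Training without conditioning assumptions

Condition (2) may fail, and the device need not even be informationally complete. The next result compares the trained readout with every readout that could be designed with full knowledge of the device.

**Theorem 2.** *Let $\lambda=\tau+\sqrt{\tau\nu}$.*

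*(a) For the fixed and adaptive strategies there is a protocol with a linear readout, depending only on $d,K,n,m$ and $\mathcal O$, such that for every balanced POVM*

$$
\mathrm{MSE}\le C\min_{w\in\mathbb R^K}\big\{\|\mathcal O_w-\mathcal O\|^2+\lambda|w|^2\big\}. \tag{7}
$$

*Here $C$ is universal. For the coherent strategy, (7) holds with $\lambda\log^2n$ in place of $\lambda$.*

*(b) Let $d$ be a power of two, $K\ge3d^2$ and $V\ge V_0$. For every protocol of these three strategies there are a balanced POVM and a target $\mathcal O=\mathcal O_w$, with $\operatorname{Tr}\mathcal O^2\le1$ and $|w|^2\le V$, for which $\mathrm{MSE}\ge c\min\{d^{-2},V\lambda\}$.*

In this sense, $n$ training shots and $m$ test shots on an unknown device are worth $1/\lambda$ shots on a known one.

*The online update —* For fixed probes, set $T=\lfloor n/2\rfloor$ and start from $X=0$ and $w=0$. For each of $T$ Haar states $\rho$, with outcome $b$, perform simultaneously

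$$
X\leftarrow X+\frac1T\Big[d(d+1)\,w_b\Big(\rho-\frac Id\Big)-\mathcal O\Big],\qquad
w_b\leftarrow w_b-\frac K{\lambda T}\langle X,\rho\rangle, \tag{8}
$$

with $\lambda$ evaluated at $T$ shots. Return the time average of $w$, and subtract from it its empirical mean on the remaining shots.

The operator $X$ accumulates the residual of the readout, and only one weight changes per shot. The method takes $O(d^2)$ operations per shot and $O(d^2+K)$ memory.

## V. Conclusions

For balanced, well-conditioned measurements, the worst-case error factorizes into two terms. One is the variance of the best readout that training can find, and adaptivity reduces it. The other is the precision with which that readout can be calibrated and used, and quantum memory or matched probes improve it.

Several questions remain. We have not optimized constants, and we do not determine the best asymptotic coefficient for an individual POVM. We do not know whether the budget (5) is necessary, or whether the logarithms in Theorem 2 can be removed. Strongly unbalanced POVMs and reservoirs with memory lie outside our analysis.

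---

# Supplemental Material

The symbol $\lesssim$ hides universal constants, except in Appendix B, where they may depend on $\chi$. We write $(\cdot,\cdot)$ for the inner products associated with $\|\cdot\|$ and $|\cdot|$.

## Appendix A: Sampling the measurement map

Let $Mw$ be the traceless part of $\mathcal O_w$. The map $M$ has rank less than $d^2$, and it is a contraction by Jensen's inequality. For traceless $X$,

$$
(M^*X)_a=\frac{K\langle\mu_a,X\rangle}{d(d+1)}.
$$

Put

$$
F=MM^*,\qquad g=\frac1{Vd(d+1)},\qquad W=V\Big(1+\frac\nu g\Big).
$$

Membership of $\mathsf W(V,\chi)$ means $g\le F\le\chi g$ and $\|\mathcal O\|^2\le gV$. Moreover, $\mathcal L\asymp\min\{d^{-2},W\tau\}$.

Given weights $w$, we predict the mean of $w_b$ over the test shots minus its mean over order $n$ fresh Haar shots. This prediction has expectation $\langle Mw,\sigma\rangle$. Since dominated ensembles have mean $I/d$,

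$$
\mathrm{MSE}\lesssim\mathbb E\|Mw-\mathcal O\|^2+\Big(\frac1n+\frac1m\Big)\mathbb E|w|^2. \tag{A1}
$$

**Lemma A1.** *Fix $w$ and a traceless $X$. Let $e_b$ denote a standard basis vector.*

*(i) Probe with a Haar state $\rho$ and let $b$ be the outcome. Then $Y=d(d+1)w_b(\rho-I/d)$ and $G=K\langle X,\rho\rangle e_b$ satisfy*

$$
\mathbb EY=Mw,\quad \mathbb EG=M^*X,\quad \mathbb E\|Y\|^2\le d^2|w|^2,\quad \mathbb E(Y,X)^2=\mathbb E(G,w)^2\le3\|X\|^2|w|^2.
$$

*(ii) Write $X=\sum_jx_j|j\rangle\langle j|\neq0$ and probe with $|j\rangle$ with probability $x_j^2/\operatorname{Tr}X^2$. Then $G=K\|X\|^2e_b/x_j$ satisfies $\mathbb EG=M^*X$ and $\mathbb E(G,w)^2\le\|X\|^2|w|^2/(d+1)$.*

*Proof.* (i) We have $(Y,X)=(G,w)=w_b\langle X,\rho\rangle$, whose mean is $(Mw,X)$. The outcome is uniform and $\|Y\|^2=(d^2-1)w_b^2$. The third Haar moment gives

$$
\mathbb E\big[\langle X,\rho\rangle^2p_a(\rho)\big]=\frac{\operatorname{Tr}X^2\operatorname{Tr}\mu_a+2\operatorname{Tr}X^2\mu_a}{d(d+1)(d+2)}\le\frac{3\|X\|^2}K.
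$$

(ii) The mean of $(G,w)$ is $\sum_jx_j\langle j|\mathcal O_w|j\rangle/(d(d+1))=(Mw,X)$. Its second moment is at most $\|X\|^4\sum_aw_a^2\operatorname{Tr}\mu_a/\operatorname{Tr}X^2$, which is the stated bound. ∎

Fixed protocols take $G$ from (i). The others take it from (ii), with $G=0$ if $X=0$. In both cases, summing over an orthonormal basis gives, for any linear map $L$,

$$
\mathbb E\|LG\|^2\le3\gamma\operatorname{tr}(L^*L)\,\|X\|^2. \tag{A2}
$$

Note that $\gamma d^2\le h$ for the first three strategies.

**Lemma A2.** *For any $w$ and $k\ge1$, a coherent protocol with $k$ calls produces a traceless $Y^{(k)}$ with $\mathbb E\|Y^{(k)}-Mw\|^2\lesssim d|w|^2/k$.*

*Proof.* We use two facts about Keyl's estimator $\hat\omega$, a density matrix computed from $j$ copies of $\omega$. First, $\mathbb E\|\hat\omega-\omega\|_{\rm HS}^2\le(4d-3)/j$ [17, Theorem 1.2]. Second, it becomes unbiased after each eigenvalue is shifted by at most $(d-1)/j$ [18, Definitions 1.1–1.2 and Theorem 1.3]. Its bias therefore has operator norm at most $d/j$, and trace norm at most $2$.

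Feed the device half of a maximally entangled pair. The outcome $a$ is uniform, and the other half is left in the transpose of $K\mu_a/d$. It suffices to estimate $\Omega=\mathcal O_w^T/d$ with squared Hilbert–Schmidt error $\lesssim d|w|^2/k$. The positive and negative parts of $w$ involve different outcomes and can be treated separately, so assume $w\ge0$.

If $2^{\ell-1}<w_a\le2^\ell$, put the remaining half in bin $\ell$ with probability $w_a/2^\ell$, and forget $a$. Let $\pi_\ell$ be the probability of entering bin $\ell$. Given the bin labels, bin $\ell$ holds $k_\ell$ independent copies of a state $\omega_\ell$, and

$$
\Omega=\sum_\ell2^\ell\pi_\ell\omega_\ell,\qquad \sum_\ell4^\ell\pi_\ell\le2|w|^2.
$$

Use the estimate $k^{-1}\sum_\ell2^\ell k_\ell\hat\omega_\ell$. For nonempty bins $\ell'<\ell$, the inner product of the two biases is at most $2d/k_{\ell'}$. Conditionally on the counts,

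$$
\mathbb E\Big\|\sum_\ell2^\ell k_\ell(\hat\omega_\ell-\omega_\ell)\Big\|_{\rm HS}^2
\le4d\sum_\ell4^\ell k_\ell+4d\sum_{\ell'<\ell}2^{\ell+\ell'}k_\ell\le8d\sum_\ell4^\ell k_\ell.
$$

The right side has mean at most $16dk|w|^2$. Finally, $k^{-1}\sum_\ell2^\ell k_\ell\omega_\ell$ is an empirical mean with expectation $\Omega$ and variance at most $2|w|^2/k$. ∎

## Appendix B: Proof of Theorem 1(a)

We first construct the readout by iteration, and then add matched probes. Predicting zero always gives the bound $d^{-2}$. We assume $\mathcal O\ne0$.

### 1. Training before the test

We solve $FU=\mathcal O$, starting from $U_0=0$. In round $j=0,\dots,J$, let $w_j$ be the mean of $k_j$ samples $G$ taken at $X=U_j$. Estimate $Mw_j$ by $Y_j$ with $k_j$ further calls, using Lemma A1(i) or, for coherent protocols, Lemma A2. Set

$$
U_{j+1}=U_j-\frac{Y_j-\mathcal O}{\chi g}.
$$

By (A2) and $\operatorname{tr}F\le\chi gd^2$,

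$$
\mathbb E|w_j|^2\lesssim\Big(g+\frac{\gamma K}{k_j}\Big)\mathbb E\|U_j\|^2,\qquad
\mathbb E\|Mw_j-FU_j\|^2\lesssim\frac{gh}{k_j}\mathbb E\|U_j\|^2. \tag{B1}
$$

Also $\mathbb E\|Y_j-Mw_j\|^2\lesssim h\,\mathbb E|w_j|^2/k_j$. Hence $\xi_j=Y_j-FU_j$ satisfies

$$
\mathbb E\|\xi_j\|^2\lesssim g^2\delta(k_j)\,\mathbb E\|U_j\|^2,\qquad
\delta(k)=\frac h{gk}\Big(1+\frac{\gamma K}{gk}\Big).
$$

Let $\varepsilon_j^2=\mathbb E\|U_j-U\|^2/\|U\|^2$. Minkowski's inequality gives, for some $C_1\ge1$,

$$
\varepsilon_{j+1}\le(1-1/\chi)\varepsilon_j+C_1\sqrt{\delta(k_j)}\,(1+\varepsilon_j).
$$

Let $k_*$ be the least integer with $C_1\sqrt{\delta(k_*)}\le1/(2\chi)$. The function $\delta$ decreases, $k^2\delta(k)$ increases, and $\delta(1)\ge1$. Thus $\delta(k_*)\gtrsim1$. Let $k$ be a small constant times $n$, and choose

$$
\beta=1+\frac1{4\chi},\qquad k_j=\max\{k_*,\lceil k\beta^{j-J}\rceil\}.
$$

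The number of calls is $\lesssim k+(J+1)k_*$. The recursion becomes

$$
\varepsilon_{j+1}\le\Big(1-\frac1{2\chi}\Big)\varepsilon_j+\min\Big\{\frac1{2\chi},\,C_1\beta^{J-j}\sqrt{\delta(k)}\Big\}.
$$

Since $\varepsilon_0=1$ and $\beta(1-1/(2\chi))<1$,

$$
\varepsilon_j\le1\ \text{ for all }j,\qquad \varepsilon_J\lesssim\beta^{-J}+\sqrt{\delta(k)}. \tag{B2}
$$

In particular, $\mathbb E\|U_j\|^2\le4\|U\|^2\le4V/g$.

If $k<k_*$, predict zero. The error is at most $gV\lesssim gV\delta(k)\lesssim Wh/n$.

Otherwise take $J=\lceil\log_\beta(k/k_*)\rceil$, which respects the budget. Then $\beta^{-J}\le k_*/k\lesssim\sqrt{\delta(k)}$. Equations (B1) and (B2) give $\mathbb E|w_J|^2\lesssim W$ and $\mathbb E\|Mw_J-\mathcal O\|^2\lesssim gV\delta(k)\lesssim Wh/n$. Now (A1) gives $\mathrm{MSE}\lesssim W\tau$. ∎

### 2. Matched probes

The protocol has three stages, each using at most $n/3$ fresh calls.

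*The readout —* Run the adaptive protocol above, with its own value $h=d^2$, and with $J=\lceil\chi\log n\rceil$. Condition (5) ensures that this fits the budget. Let $w=w_J$. We claim that

$$
\mathbb E|w|^2\lesssim W,\qquad \mathbb E(Mw-\mathcal O,X)^2\lesssim\frac Wn\|X\|^2\quad\text{for every traceless }X. \tag{B3}
$$

The first bound follows from (B1). For the second, the $\xi_j$ are now martingale differences. Lemma A1 and (B1) give

$$
\mathbb E(\xi_j,X)^2\lesssim\frac{\mathbb E|w_j|^2+g\,\mathbb E\|U_j\|^2}{k_j}\|X\|^2\lesssim\beta^{2(J-j)}\frac Wn\|X\|^2.
$$

The same bound with $j=J$ holds for $Mw-FU_J$. Put $L=1-F/(\chi g)$, so that $0\le L\le1-1/\chi$. Unrolling the iteration gives

$$
FU_J-\mathcal O=-L^J\mathcal O-\sum_{j<J}L^{J-1-j}(1-L)\xi_j.
$$

The first term has norm at most $1/n$. In any direction, the variances of the other terms are bounded by a convergent geometric series. This proves (B3).

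*An approximate copy of the test state —* We construct a state $\hat\sigma$ such that $\Delta=d(d+1)(\sigma-\hat\sigma)$ satisfies

$$
\mathbb E\|\Delta\|^2\lesssim1+n/m, \tag{B4}
$$

where the expectation includes the test ensemble. For any two states, $\|\sigma-\hat\sigma\|_{\rm op}\le\|\Delta\|/d$, and so

$$
p_a(\hat\sigma)\le p_a(\sigma)+\|\Delta\|/K. \tag{B5}
$$

Start from $\hat\sigma_0=I/d$, for which $\|\Delta_0\|\le d$. If $m<2J$, condition (5) shows that this already satisfies (B4).

Otherwise perform $J$ rounds, with $q=\lfloor n/(6J)\rfloor$ and $q'=\lfloor m/(2J)\rfloor$. In round $j$, let $v$ be $K$ times the difference between the outcome frequencies of $q'$ test copies and of $q$ probes $\hat\sigma_j$. Its conditional mean is $M^*\Delta_j$. Estimate $Mv$ by $Y$ with $q$ Haar shots. Let $\hat\sigma_{j+1}$ be the density matrix closest to $\hat\sigma_j+Y/(\chi g\,d(d+1))$. Projection onto a convex set is a contraction, so

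$$
\|\Delta_{j+1}\|\le(1-1/\chi)\|\Delta_j\|+\|Y-F\Delta_j\|/(\chi g).
$$

Using $K^{-1}\sum_a\|M(Ke_a)\|^2=\operatorname{tr}F$, $\mathbb Ep_a(\sigma)=1/K$ and (B5), we have

$$
\mathbb E\|Mv-F\Delta_j\|^2\le\operatorname{tr}F\Big(\frac1{q'}+\frac{1+\mathbb E\|\Delta_j\|}q\Big),\qquad
\mathbb E\|Y-Mv\|^2\le\frac{d^2}q\Big(\chi g\,\mathbb E\|\Delta_j\|^2+\frac Kq+\frac K{q'}\Big).
$$

Therefore

$$
\mathbb E\|Y-F\Delta_j\|^2\lesssim g^2\delta_1\big(\mathbb E\|\Delta_j\|^2+1+q/q'\big),\qquad
\delta_1=\frac{d^2}{gq}\Big(1+\frac K{gq}\Big).
$$

By (5), $\delta_1$ is as small a constant as we wish. In each round the root mean square of $\|\Delta_j\|$ is thus multiplied by at most $1-1/(2\chi)$ and increased by at most $\sqrt{1+q/q'}$. After $J$ rounds the initial term is at most $d/\sqrt n\le1$. This proves (B4).

*The prediction —* Return $\langle\mathcal O,\hat\sigma\rangle$, plus the mean of $w_b$ over the unused test copies, minus its mean over $\lfloor n/3\rfloor$ probes $\hat\sigma$. The conditional bias is $(Mw-\mathcal O,\Delta)$, and $w$ is independent of $(\sigma,\hat\sigma)$. By (B3)–(B5),

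$$
\mathrm{MSE}\lesssim\frac Wn\mathbb E\|\Delta\|^2+\frac Wm+\frac Wn\big(1+\mathbb E\|\Delta\|\big)\lesssim W\Big(\frac1n+\frac1m\Big).\qquad∎
$$

## Appendix C: Proof of Theorem 2(a)

We analyze a general form of (8) through an energy whose first-order change cancels, and then specialize to the three strategies. If $n$ is below a constant, predicting zero suffices, because $\|\mathcal O\|\le\|\mathcal O_w-\mathcal O\|+|w|$ and $\lambda\gtrsim1$.

### 1. The energy estimate

Fix $T$ and $H\ge\gamma d^2$. In this subsection, put $\tau=H/T+1/m$, $\nu=\gamma K/T$ and $\lambda=\tau+\sqrt{\tau\nu}$. Starting from zero, iterate

$$
X_{t+1}=X_t+\frac{Y_t-\mathcal O}T,\qquad w_{t+1}=w_t-\frac{G_t}{\lambda T},\qquad \hat w=\frac1T\sum_{t<T}w_t.
$$

Here $G_t$ is a sample from Lemma A1 at $X_t$. Writing $\mathbb E_t$ for expectation given the past, we assume that $Y_t$ and its bias $B_t=\mathbb E_tY_t-Mw_t$ satisfy

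$$
\mathbb E_t\|Y_t\|^2\le H|w_t|^2,\qquad \|B_t\|^2\le H|w_t|^2/T. \tag{C1}
$$

No independence between $Y_t$ and $G_t$ is needed.

Let $\Pi$ project onto the range of $M^*$. For an arbitrary $w$, put $u=\Pi w$, $r=Mu-\mathcal O$ and $R=\|r\|^2+\lambda|u|^2$. Then $R\le\|\mathcal O_w-\mathcal O\|^2+\lambda|w|^2$. Define

$$
\Phi_t=\|X_t\|^2+\lambda|\Pi w_t-u|^2+\tau|w_t-\Pi w_t|^2.
$$

Since $\mathbb E_tG_t=M^*X_t$ lies in the range of $\Pi$, the terms $(X_t,Mw_t)$ cancel, leaving

$$
\mathbb E_t\Phi_{t+1}-\Phi_t=\frac2T(X_t,r+B_t)+\frac{\mathbb E_t\|Y_t-\mathcal O\|^2}{T^2}+\frac{\mathbb E_t|\Pi G_t|^2}{\lambda T^2}+\frac{\tau\,\mathbb E_t|G_t-\Pi G_t|^2}{\lambda^2T^2}.
$$

By (A2), $\mathbb E_t|\Pi G_t|^2\le3H\|X_t\|^2$ and $\mathbb E_t|G_t|^2\le3\gamma K\|X_t\|^2$. Since $\tau\le\lambda$ and $\tau\nu\le\lambda^2$, each of the last two terms is at most $3\|X_t\|^2/T$. With (C1),

$$
\mathbb E_t\Phi_{t+1}-\Phi_t\le\frac1T\Big(8\|X_t\|^2+\|r\|^2+3\tau|w_t|^2+\frac{2\|\mathcal O\|^2}T\Big).
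$$

We have $\tau|w_t|^2\le2\Phi_t+2R$ and $\|\mathcal O\|^2/T\le2R$. The right side is therefore at most $14(\Phi_t+R)/T$. As $\Phi_0\le R$, it follows that $\mathbb E\Phi_t\lesssim R$ and $\tau\mathbb E|w_t|^2\lesssim R$ for all $t\le T$. Finally,

$$
M\hat w-\mathcal O=X_T-\frac1T\sum_{t<T}(Y_t-\mathbb E_tY_t)-\frac1T\sum_{t<T}B_t.
$$

By (C1), each of the two averages has mean square at most $\tau\max_t\mathbb E|w_t|^2$. Hence

$$
\mathbb E\|M\hat w-\mathcal O\|^2+\tau\mathbb E|\hat w|^2\lesssim R. \tag{C2}
$$

### 2. The three strategies

For fixed and adaptive probes, Lemma A1 gives (C1) with $H=d^2$ and $T\asymp n$. Then (A1) and (C2) prove (7).

For coherent probes we reduce the bias of Lemma A2 by multilevel randomization [19]. Let $J=\lceil\log_2T\rceil$. At each step choose a level $j\in\{1,\dots,J\}$ with probability $2^{-j}$ and set

$$
Y_t=Y^{(1)}+2^j\big(Y^{(2^j)}-Y^{(2^{j-1})}\big),
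$$

using independent estimates of $Mw_t$. With the remaining probability set $Y_t=Y^{(1)}$. Then $\mathbb E_tY_t=\mathbb E_tY^{(2^J)}$, and each level adds $\lesssim d|w_t|^2$ to the second moment. So (C1) holds with $H\asymp dJ$.

The costs of the $Y_t$ are independent, at most $4T$, and have mean at most $5J/2$. Their sum $N$ satisfies $\mathbb Ee^{N/(4T)}\le e^{1.1J}$, so $\Pr(N>9TJ)\le1/T$. Draw the levels in advance and predict zero on this event. This adds at most $\|\mathcal O\|^2/T\le2R$ to the error. Taking $T\asymp n/\log n$ increases $\lambda$ by a factor $\lesssim\log^2n$. ∎

## Appendix D: Lower bounds

We construct devices in which one direction of operator space is visible only through outcomes with unknown signs. We bound the information obtained by probing them, and then derive the two terms of (4) from two test ensembles.

### 1. The devices

Fix a non-identity Pauli string $Z$ and let $\mathcal O=Z/\sqrt d$. Draw $Q$ uniformly from the other non-identity strings. Let $\mathcal P$ be the set of the remaining $D=d^2-3$ non-identity strings. For $\theta\in\mathbb R^{\mathcal P}$ put

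$$
B=Z+Q,\qquad \Theta=\sum_{P\in\mathcal P}\theta_PP,\qquad A=\alpha(Q+\Theta),\qquad \alpha^2=\frac{42}{Vd}.
$$

We only use $\theta$ with $\|\Theta\|_{\rm op}\le1$, which implies $\|\theta\|_2\le1$. For $V_0$ large, $\alpha\le1/8$ and $\alpha\sqrt d\le1/3$.

Let $E_j$ be the $d(d+1)$ projectors of a complete set of mutually unbiased bases [20]. They satisfy $\sum_j\langle E_j,X\rangle^2=\operatorname{Tr}X^2$ for traceless $X$. Define

$$
\Gamma_j=dE_j-I-\tfrac12\langle B,E_j\rangle B.
$$

These operators are traceless, are orthogonal to $B$, sum to zero, and satisfy $\Gamma_j\ge-3I$. The device has three kinds of effects.

- The *open* effects are $(I+\alpha\sqrt d\,\Gamma_j)/K$, each repeated $\lfloor K/(2d(d+1))\rfloor$ times.
- The *signed* effects are $(I+zs_aA)/K$, labelled by $1\le a\le\lfloor K/4\rfloor$ and $z=\pm1$. The $s_a$ are independent uniform signs.
- All remaining effects equal $I/K$.

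This is a balanced POVM. The first two kinds make up fractions $f_1,f_2\in[1/4,1/2]$ of the outcomes.

To check (2), expand a traceless operator as $X=\sum_Px_PP/\sqrt d$. Put $S_1=\sum_{P\in\mathcal P}x_P^2$, $S_2=(x_Z-x_Q)^2/2$ and $S_3=(x_Q+\sum_{P\in\mathcal P}\theta_Px_P)^2$. Then

$$
K\sum_{\text{effects}}\langle\mu,X\rangle^2=\alpha^2d\Big[\frac{f_1d}{d+1}(S_1+S_2)+f_2S_3\Big].
$$

The bracket is at most $\frac32\|x\|_2^2$. From $x_Q^2\le2S_3+2S_1$ and $x_Z^2\le2x_Q^2+4S_2$ we get $\|x\|_2^2\le7(S_1+S_2+S_3)$, so the bracket is at least $\|x\|_2^2/42$. Every such device belongs to $\mathsf W(V,63)$.

We reveal $Q$ to the protocol. A fixed protocol learns it after listing its probes.

### 2. Information obtained by probing

A call can be realized as follows. Draw an index $a_t$, independently of the past, equal to each signed label with probability $2/K$ and to $0$ otherwise. If $a_t=0$, apply a measurement that does not involve $(s,\theta)$. Otherwise measure $\{(I+zs_{a_t}A)/2\}_z$. For a probe state $\rho_t$ this gives

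$$
\Pr(z_t=z\mid\text{past},s)=\tfrac12(1+zs_{a_t}u_t), \tag{D1}
$$

with $u_t=\langle A,\rho_t\rangle$.

Call a classical transcript *regular* if (D1) holds with $u_t$ a smooth function of the parameter determined by the past, and if every other entry has a conditional law, given the past, that depends on neither the signs nor the parameter. In a regular transcript the signs are independent given the past. The posterior mean of $s_{a_t}$ is $\tanh\ell_t$, where

$$
\ell_t=\sum_{r<t:\ a_r=a_t}z_r\operatorname{artanh}u_r.
$$

**Lemma D1.** *Suppose that, at a given parameter value, a regular transcript has $|u_t|\le\bar u_t\le1/2$ and $\|\nabla u_t\|_2\le v$, with deterministic bounds. Put $S=K^{-1}\sum_t\bar u_t^2$. Then its Fisher information matrix, with the signs unobserved, satisfies*

$$
\operatorname{tr}\mathcal I\lesssim nv^2\min\{1,S\}.
$$

*Proof.* Revealing the signs gives $\operatorname{tr}\mathcal I\le\frac43nv^2$, so assume $S\le1$. The conditional mean of $z_t$ is $u_t\tanh\ell_t$. By the chain rule for Fisher information,

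$$
\operatorname{tr}\mathcal I=\sum_t\mathbb E\frac{\|\nabla(u_t\tanh\ell_t)\|_2^2}{1-u_t^2\tanh^2\ell_t}
\lesssim\sum_t\big(v^2\,\mathbb E\ell_t^2+\bar u_t^2\,\mathbb E\|\nabla\ell_t\|_2^2\big), \tag{D2}
$$

where we set $\ell_t=0$ when $a_t=0$.

Let $f_r$ be vectors determined before $z_r$ is drawn, with deterministic bounds $\|f_r\|_2\le\bar f_r$. Condition on the whole index sequence, and let $\mathcal R=\{r<t:a_r=a_t\}$, with $a_t\ne0$. Split each $z_r$ into a martingale difference and its conditional mean, which has modulus at most $\bar u_r$. The conditional second moment of $\sum_{r\in\mathcal R}z_rf_r$ is then at most

$$
2\sum_{r\in\mathcal R}\bar f_r^2+2\Big(\sum_{r\in\mathcal R}\bar u_r\bar f_r\Big)^2.
$$

Each $r<t$ belongs to $\mathcal R$ independently with probability $2/K$. Averaging and using Cauchy–Schwarz bounds this by a constant times $(1+S)K^{-1}\sum_r\bar f_r^2$.

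Taking $f_r=\operatorname{artanh}u_r$ gives $\mathbb E\ell_t^2\lesssim S$. Taking $f_r=\nabla u_r/(1-u_r^2)$ gives $\mathbb E\|\nabla\ell_t\|_2^2\lesssim nv^2/K$. Substitution in (D2) proves the claim. ∎

*The prior —* Give $\theta$ a density $\pi$ proportional to $\varphi(\theta)\psi(\|\Theta\|_{\rm op})^2$. Here $\psi(x)=\min\{1,(2-2x)_+\}$, and $\varphi$ is the centered Gaussian density with independent coordinates of standard deviation $c_1/d$.

The sum of all Pauli strings with standard Gaussian coefficients is $\sqrt d$ times a GUE matrix, so its expected norm is $O(d)$. Omitting terms cannot increase this expectation. For small $c_1$, the normalizing constant of $\pi$ is therefore at least $1/2$, and $\pi\le2\varphi$. Since $\|\Theta\|_{\rm op}$ is $\sqrt d$-Lipschitz in $\theta$, we have $\int(\partial_e\sqrt\pi)^2\lesssim d^2$ for every unit vector $e$.

The likelihoods below are positive polynomials in $\theta$ on the support of $\pi$. The van Trees inequality [21] gives, for every statistic $f$,

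$$
\mathbb E(f-e\cdot\theta)^2\ge\frac1{\mathbb E\,e^T\mathcal Ie+4\int(\partial_e\sqrt\pi)^2}\gtrsim\frac1{\mathbb E\,e^T\mathcal Ie+d^2}. \tag{D3}
$$

*Adaptive probes —* Every state satisfies $\sum_{P\ne I}\langle P,\rho\rangle^2\le d-1$. Lemma D1 therefore applies with $v^2=\alpha^2d$ and $\bar u_t=2\alpha$.

*Fixed probes —* Condition on the list, and take $v^2=\alpha^2d$ and $\bar u_t=|\langle A,\rho_t\rangle|$. The list is independent of $(Q,\theta)$. Thus $\mathbb E\langle Q,\rho_t\rangle^2\le1/d$ and $\mathbb E\langle\Theta,\rho_t\rangle^2\le2c_1^2/d$, so that $\mathbb E\bar u_t^2\lesssim\alpha^2/d$.

*Coherent probes —* Fix $\theta$ and $P\in\mathcal P$, and consider the family $A+x\alpha P$ near $x=0$. Emulate each signed call by tossing a fair coin.

- On heads, measure $\{(I+yA/(2\alpha))/2\}_{y=\pm1}$ and set $u_t=4\alpha y$.
- On tails, measure $P$, with result $y$, and set $u_t=2x\alpha y$.

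Then draw $z_t$ according to (D1). The resulting effect is $(I+zs_{a_t}(A+x\alpha P))/2$. Since the input is discarded, this is the correct channel, also on inputs entangled with a memory.

Add the coins and the results $y$ to the transcript. Given this transcript, the state of the protocol's memory does not depend on $s$ or $x$, which enter only through the classical draws (D1). The transcript, including the final record, is therefore regular, with $\bar u_t=4\alpha$ and $v=2\alpha$. Lemma D1 and data processing bound each diagonal entry of $\mathcal I(\theta)$. Summing over $P$ gives $\operatorname{tr}\mathcal I\lesssim n\alpha^2d^2\min\{1,S\}$.

Since $\alpha^2\asymp gd$, all three strategies satisfy

$$
\mathbb ES\lesssim\frac g\nu,\qquad \mathbb E\operatorname{tr}\mathcal I\lesssim\frac{d^2n}{hW}. \tag{D4}
$$

### 3. The training term

Draw a Haar state $\rho$, put $\rho_P=\langle P,\rho\rangle$, and use the test state

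$$
\sigma=\frac Id+\frac1{5d}\sum_{P\in\mathcal P}\rho_P\,(P-\theta_PB).
$$

It is positive, because $\sum_{P\in\mathcal P}\rho_PP=d\rho-I-\rho_ZZ-\rho_QQ\ge-3I$ and $\|\langle\Theta,\rho\rangle B\|_{\rm op}\le2$.

The $\rho_P$ are centered and uncorrelated, with variance $1/(d+1)$. For traceless $X=\sum_Px_PP$, it follows that

$$
\mathbb E\langle X,\sigma\rangle^2=\frac{\sum_{P\in\mathcal P}\big(x_P-\theta_P(x_Z+x_Q)\big)^2}{25(d+1)}\le\frac{\|x\|_2^2}{d+1}=\|X\|^2.
$$

Since also $\mathbb E\sigma=I/d$, the ensemble is dominated.

The open effects are orthogonal to $B$, and $\langle A,\sigma\rangle=0$. Hence $p(\sigma)$ depends on neither $\theta$ nor $s$. However,

$$
\langle\mathcal O,\sigma\rangle=-\frac1{5\sqrt d}\sum_{P\in\mathcal P}\theta_P\rho_P.
$$

For the first three strategies, average the prediction over the test outcomes, which cannot increase its error. This gives a function of the training record and $\rho$ that does not otherwise involve $(\theta,s)$. Its projection onto the span of the $\rho_P$, $P\in\mathcal P$, defines an estimator $\hat\theta$ from the record alone. The error averaged over the devices is at least $\mathbb E\|\hat\theta-\theta\|_2^2/(25d(d+1))$.

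Apply (D3) to each coordinate, and use convexity of $1/x$ to combine the coordinates and average over $Q$. With (D4), some device has

$$
\mathrm{MSE}\gtrsim\frac1{d^2}\,\frac{D^2}{\mathbb E\operatorname{tr}\mathcal I+Dd^2}\gtrsim\min\Big\{\frac1{d^2},\frac{hW}n\Big\}. \tag{D5}
$$

For a matched protocol, reveal $\rho$ at the start. The protocol can then simulate the test outcomes itself, so it is an adaptive protocol, with $\operatorname{tr}\mathcal I\lesssim n/W$. Apply (D3) in the direction of $(\rho_P)_{P\in\mathcal P}$, whose mean squared length is $D/(d+1)\ge d/6$. This gives $\mathrm{MSE}\gtrsim1/(n/W+d^2)$, which is (D5) with $h=1$.

### 4. The test term

Let $m<\infty$ and $\theta=0$. Use the equiprobable states $\sigma_\pm=(I\pm\kappa B)/d$, with $\kappa^2\le1/(2(d+1))$. They form a dominated ensemble, with $\langle\mathcal O,\sigma_\pm\rangle=\pm\kappa/\sqrt d$ and $\langle A,\sigma_\pm\rangle=\pm\alpha\kappa$.

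Given the device and the state, the test outcomes are independent of the training randomness. We may therefore generate them first, for all four strategies. For coherent protocols, use the emulation above at $x=0$. We claim that the relative entropy between the two complete transcripts satisfies

$$
\mathrm{KL}\lesssim m\alpha^2\kappa^2\min\{1,\mathbb ES\}. \tag{D6}
$$

If the signs are revealed, only the test outcomes contribute, which gives $\mathrm{KL}\lesssim m\alpha^2\kappa^2$.

If the signs are unobserved, the test outcomes have the same law under both hypotheses, by the symmetry $s\to-s$. Their only effect is to shift $\ell_t$ by $\pm\zeta_{a_t}$. Here $\zeta_a$ is $\operatorname{artanh}(\alpha\kappa)$ times the sum of the $z$'s over the test shots with index $a$.

Put $\eta=m\alpha^2\kappa^2/K$. Conditioning on $s_a$ gives $\mathbb E\zeta_a^2\lesssim\eta+\eta^2$, and hence $\mathbb E\min\{1,\zeta_a^2\}\lesssim\eta$. At call $t$, the two conditional means of $z_t$ lie in $[-1/2,1/2]$ and differ by at most $2\bar u_t\min\{1,|\zeta_{a_t}|\}$. That call therefore contributes $\lesssim\eta\,\mathbb E\bar u_t^2$ to the relative entropy. Summing over $t$ proves (D6).

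The first bound of (D4) also holds at $\theta=0$ and for matched protocols. So (D6) gives $\mathrm{KL}\lesssim m\kappa^2/(dW)$. Choose $\kappa^2=c_2\min\{1/d,dW/m\}$ with $c_2$ small. By Pinsker's inequality the total variation distance is at most $1/2$, and some device has

$$
\mathrm{MSE}\ge\frac{\kappa^2}{2d}\gtrsim\min\Big\{\frac1{d^2},\frac Wm\Big\}.
$$

Together with (D5), this proves Theorem 1(b). ∎

### 5. Proof of Theorem 2(b)

Let $g'=\min\{g,\lambda\}$ and $V'=1/(g'd(d+1))\ge V$. Take the devices above with parameter $V'$, and multiply the target by $\sqrt{V/V'}$. The ideal readout now has $|w|^2\le V$. Rescaling Theorem 1(b) gives

$$
\mathrm{MSE}\gtrsim V\min\{g',\ \tau+\tau\nu/g'\}.
$$

Since $\tau+\tau\nu/g'\ge(\tau^2+\tau\nu)/\lambda\ge\lambda/2$, the right side is at least $Vg'/2\gtrsim\min\{d^{-2},V\lambda\}$. ∎

## Appendix E: Proof of Proposition 1

We write the OT readout in terms of an empirical frame, and show that shot noise inflates this frame in every direction. Here we work with all Hermitian operators, and normalize $\|\mathcal O\|=1$.

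*The readout —* Let $(\rho_i,b_i)$ be the training data and put $\phi_i=d(d+1)\rho_i-dI$. Then $(X,\phi_i)=\langle X,\rho_i\rangle$ and $\|\phi_i\|^2=d^2$. Define

$$
\hat Cw=\frac1n\sum_iw_{b_i}\phi_i,\qquad \hat O=\frac1n\sum_i\langle\mathcal O,\rho_i\rangle\phi_i.
$$

The states span the operator space almost surely. Applying their frame operator turns the OT equation $\sum_aw_a\hat\mu_a=\mathcal O$ of Ref. [6] into $\sum_i(w_{b_i}-\langle\mathcal O,\rho_i\rangle)\rho_i=0$, which is equivalent to $\hat Cw=\hat O$. When $\hat C$ is onto, OT returns the minimum-norm solution $w=\hat C^*(\hat C\hat C^*)^{-1}\hat O$. Consequently,

$$
(\mathcal O,\mathcal O_w)=(M^*\mathcal O,w)\le\frac{\|\hat CM^*\mathcal O\|\,\|\hat O\|}{\lambda_{\min}(\hat C\hat C^*)}. \tag{E1}
$$

For a 2-design, $F=(d+1)^{-2}$. Computing means and variances gives

$$
\mathbb E\|\hat CM^*\mathcal O\|^2\le d^{-4}+n^{-1},\qquad \mathbb E\|\hat O\|^2\le1+d^2/n\le2. \tag{E2}
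$$

*The smallest eigenvalue —* We use the small-ball method [22]. For $\|X\|=1$,

$$
|\hat C^*X|^2=\frac K{n^2}\sum_aS_a(X)^2,\qquad S_a(X)=\sum_{i:\,b_i=a}\langle X,\rho_i\rangle.
$$

Condition on the outcomes, and let $N_a$ count outcome $a$. The states remain independent. Those with outcome $a$ have Haar density $d\langle\omega_a,\rho\rangle$, where $\omega_a=K\mu_a/d$. With $t=\operatorname{Tr}X$, each summand has second moment

$$
\frac{\operatorname{Tr}X^2+\operatorname{Tr}[\omega_a(t^2I+2tX+2X^2)]}{(d+1)(d+2)}\ge\frac{\operatorname{Tr}X^2+t^2/2}{(d+1)(d+2)}\ge\frac14.
$$

Its fourth moment is bounded by a constant. This follows from Cauchy–Schwarz, the Haar bound $\mathbb E\langle X,\rho\rangle^8\le8!$, and the fact that the density has second moment at most $2$.

Separating mean and fluctuation gives $\mathbb ES_a^2\ge N_a/4$ and $\mathbb ES_a^4\lesssim(\mathbb ES_a^2)^2$. By the Paley–Zygmund inequality, $\Pr(S_a(X)^2\ge N_a/8)\ge p_0$ for a universal $p_0>0$.

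The same inequality gives $\Pr(N_a\ge n/(2K))\ge\frac18\min\{1,n/K\}$. These events are negatively correlated. By Chebyshev's inequality, with probability at least $0.95$ their number $K'$ is at least $\min\{K,n\}/16$.

The condition $S_a(X)^2\ge N_a/8$ places the vector $N_a^{-1/2}\sum_{i:b_i=a}\rho_i$ in a union of two half-spaces. Such sets have VC dimension $O(d^2)$. By symmetrization and the VC bound, the number of these $K'$ outcomes that satisfy the condition deviates from its mean by $O(d\sqrt{K'})$ in expectation, uniformly in $X$.

For $C$ large, with total probability at least $0.9$, that number is therefore at least $p_0K'/2$ for every $X$. Each such outcome has $N_a\ge\max\{1,n/(2K)\}$. Hence $\sum_aS_a(X)^2\gtrsim n$, that is,

$$
\lambda_{\min}(\hat C\hat C^*)\gtrsim K/n.
$$

*Conclusion —* By (E1), (E2) and Markov's inequality, with probability at least $1/2$,

$$
(\mathcal O,\mathcal O_w)\lesssim\frac n{Kd^2}+\frac{\sqrt n}K\le c+\sqrt c.
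$$

For $c$ small, the left side is at most $1/2$, and so $\|\mathcal O_w-\mathcal O\|\ge1/2$ on this event. Thus $\mathrm{MSE}\ge1/8$. ∎
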